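# CONNECTEDNESS AND CELLULARITY OF SOLUTION SETS OF PSEUDOMONOTONE VECTOR VARIATIONAL–LIKE INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider the weak vector variational inequality on a nonempty weakly compact convex set $K$, for a hemicontinuous mapping whose values are completely continuous operators. We prove that if the mapping is pseudomonotone, then the solution set is cellular in the weak topology: each of its neighbourhoods contains a neighbourhood homeomorphic to $K$. In particular, it is weakly connected and Čech acyclic, and in $\mathbb R^n$ its complement is homeomorphic to the complement of a point. Nothing is assumed about the scalarized problems. Conversely, connectedness of the solution sets on all segments implies pseudomonotonicity. Cellularity also holds for variational-like inequalities with an antisymmetric kernel, under convexity and continuity assumptions. These results follow from a new theorem on intersections of star-shaped KKM mappings. For continuous strictly pseudomonotone mappings in finite dimensions, we show in addition that the solution set is arcwise connected and that the Pareto solutions form a connected dense subset of it.

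*Mathematics subject classification* (2020): 49J40, 47H05, 90C29, 54C56.

*Key words and phrases:* Vector variational-like inequality; pseudomonotone mapping; KKM mapping; connectedness; cellular set.

## 1. Introduction and Preliminaries

Vector variational inequalities go back to Giannessi [10] in finite dimensions and were studied in infinite-dimensional ordered spaces by Chen and Yang [6]. Their existence theory under generalized monotonicity is well developed. We refer to [21] for pseudomonotone mappings, to [3] for vector equilibrium problems, and to Wu and Huang [18] for variational-like inequalities with relaxed η-α pseudomonotone and demipseudomonotone mappings.

In the scalar theory, pseudomonotonicity also makes the solution set convex, and this property characterizes it [12]. Wu and Huang need such convexity in order to apply the Kakutani–Fan–Glicksberg theorem in [18, Theorem 3.1]. They obtain it from a form of pseudomonotonicity whose conclusion is an inequality in all criteria at once. Under the usual form of vector pseudomonotonicity, the solution set is an intersection of *complements* of convex sets, and it can be nonconvex even for a constant mapping. This raises the question of what replaces convexity.

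Earlier work has concentrated on connectedness. Lee, Kim, Lee and Yen [14] treated strongly monotone problems, and further results are due to Cheng [7], Gong [11], and Yen and Yao [20]; see the survey [19]. These proofs write the solution set as a union of solution sets of scalarized problems, under hypotheses which make each of those sets connected. The method does not apply to general pseudomonotone mappings, because a sum of pseudomonotone mappings need not be pseudomonotone (Example 1.1). For quasiconvex vector optimization there are connectedness theorems of Warburton [17] and Benoist [2], but they use the objective functions, which a variational inequality does not have. As far as we know, connectedness was not known even for finitely many continuous pseudomonotone criteria on a compact convex subset of $\mathbb R^n$.

In this paper we show that the replacement for convexity is *cellularity*, in the sense of Brown [5]. Section 2 proves that a star-shaped KKM mapping with closed values in a compact convex set has a cellular intersection. Section 3 applies this to pseudomonotone vector variational-like inequalities on weakly compact convex sets, under antisymmetry, convexity and continuity assumptions of the kind used in [18]. For ordinary vector variational inequalities, the conclusion characterizes pseudomonotonicity. Examples show that it cannot be improved to arcwise connectedness or to connectedness in norm. Section 4 gives additional conclusions for continuous strictly pseudomonotone mappings in finite dimensions.

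Throughout, $X$ and $Y\ne\{0\}$ are real Banach spaces, and $P\subset Y$ is a pointed closed convex cone with nonempty interior. We write $a\le b$ if $b-a\in P$, and $a<b$ if $b-a\in\operatorname{int}P$. The negation of $a<b$ is written $a\not<b$. Note that $a\le b<0$ implies $a<0$, and that $a\ge0$ implies $a\not<0$. For a real number $t$ we put $t_+=\max\{t,0\}$.

Let $K\subset X$ be nonempty, closed and convex. Let $T:K\to L(X,Y)$ and $\eta:K\times K\to X$, where $L(X,Y)$ is the space of bounded linear operators. For a convex set $C\subset K$ put
$$\operatorname{Sol}(C)=\{x\in C:\ \langle Tx,\eta(y,x)\rangle\not<0\ \ \forall y\in C\}. \tag{1.1}$$

**DEFINITION 1.1.** The mapping $T$ is *η-pseudomonotone* if
$$\langle Tx,\eta(y,x)\rangle\not<0\ \Longrightarrow\ \langle Ty,\eta(y,x)\rangle\not<0,\qquad\forall x,y\in K. \tag{1.2}$$
When $\eta(y,x)=y-x$, we call $T$ *pseudomonotone*.

The definition includes the following cases.

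(1) Every monotone mapping, that is, one with $\langle Ty-Tx,y-x\rangle\ge0$, is pseudomonotone.

(2) If $Y=\mathbb R^m$, $P=\mathbb R^m_+$ and each component of $T=(T_1,\dots,T_m)$ is pseudomonotone in the scalar sense, then $T$ is pseudomonotone.

(3) The relaxed η-α pseudomonotone mappings of [18] have the conclusion $\langle Ty,\eta(y,x)\rangle\ge\alpha(y-x)$ in (1.2), where $\alpha$ is positively homogeneous of degree $p>1$. They are η-pseudomonotone whenever $\alpha\ge0$. This is automatic if $\alpha$ is convex, as in [18, Section 3], since then $2^{-p}\alpha(z)=\alpha(z/2)\le\alpha(z)/2$.

**EXAMPLE 1.1.** Let $K=[0,1]$, $P=\mathbb R^2_+$, $\eta(y,x)=y-x$ and $Tx=(\varphi(x)+1,\varphi(x)-1)$, where $\varphi(x)=\frac12\sin k\pi x$ and $k$ is a positive integer. Both components have constant sign, so they are pseudomonotone. The scalar variational inequality for their mean has exactly $k+1$ solutions.

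**DEFINITION 1.2.** The mapping $T$ is *η-hemicontinuous* if $t\mapsto\langle T(x+t(y-x)),\eta(y,x)\rangle$ is continuous at $0^+$ for all $x,y\in K$. We omit the prefix when $\eta(y,x)=y-x$. A mapping $K\to Y$ is *completely continuous* if it is weak-to-norm continuous on every weakly compact subset of $K$. Convexity of $Y$-valued mappings refers to the order $\le$.

Every element of $L(X,Y)$ is completely continuous if $X$ or $Y$ is finite-dimensional.

In the next two definitions, $B$ is a compact convex subset of a Hausdorff locally convex space. Open sets and neighbourhoods are taken relative to $B$.

**DEFINITION 1.3.** Let $C\subset B$ be nonempty and convex. A mapping $F:C\to2^B$ is a *star-shaped KKM mapping* if

(S1) $y\in F(y)$, and $[x,y]\subset F(y)$ for every $x\in F(y)$, for all $y\in C$;

(S2) $F(y)\subset F(y_0)\cup F(y_1)$ whenever $y_0,y_1\in C$ and $y\in[y_0,y_1]$.

Condition (S2) says that $\{y\in C:x\notin F(y)\}$ is convex for every $x\in B$. Together with $y\in F(y)$, it gives the usual KKM property: $\operatorname{co}A\subset\bigcup_{y\in A}F(y)$ for every finite $A\subset C$.

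**DEFINITION 1.4.** A nonempty compact set $S\subset B$ is *cellular in $B$* if, for every open $O\supset S$, there is a continuous injection $h:B\to O$ which is the identity on a neighbourhood of $S$.

**LEMMA 1.1.** (Fan [9]) *Let $W$ be a nonempty subset of a Hausdorff topological vector space, and let $H(w)$, $w\in W$, be compact subsets of that space. If $\operatorname{co}A\subset\bigcup_{w\in A}H(w)$ for every finite $A\subset W$, then $\bigcap_{w\in W}H(w)\neq\emptyset$.*

**LEMMA 1.2.** (Browder [4]) *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $G:[0,1]\times C\to C$ be continuous. Then $\{(t,x):G(t,x)=x\}$ contains a compact connected set which meets both $\{0\}\times C$ and $\{1\}\times C$.*

**LEMMA 1.3.** *Let $S$ be cellular in $B$.*

(a) *$S$ is connected and has the Čech cohomology of a point.*

(b) *If $B$ is metrizable, then $S$ is the intersection of a decreasing sequence of sets homeomorphic to $B$. In particular, it is an $R_\delta$-set in the sense of Aronszajn* [1].

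(c) *If $B$ is a closed ball of $\mathbb R^n$ containing $S$ in its interior, then $\mathbb R^n\setminus S$ is homeomorphic to $\mathbb R^n\setminus\{0\}$.*

*Proof.* The sets $h(B)$ of Definition 1.4 are homeomorphic to $B$ and form a base of neighbourhoods of $S$. Thus $S$ is the intersection of a downward directed family of compact contractible sets. Such an intersection is connected, and the continuity of Čech cohomology [16, Chapter 6] gives the rest of (a).

For (b), choose $h_{j+1}(B)$ inside both the interior of $h_j(B)$ and the $1/j$-neighbourhood of $S$.

In case (c), this exhibits $S$ as an intersection of $n$-cells, each contained in the interior of the preceding one. By [5, Theorem 1], there is a continuous map of $B$ onto itself which fixes the boundary, has $S$ as the preimage of one point, and is injective off $S$. Extend it by the identity and restrict it to $\mathbb R^n\setminus S$. □

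## 2. Intersections of Star-Shaped KKM Mappings

In this section $E$ is a Hausdorff locally convex space. Lemma 1.1 shows that the intersection considered below is nonempty. We now describe its topology.

**THEOREM 2.1.** *Let $B\subset E$ be compact and convex, and let $C\subset B$ be nonempty and convex. Let $F:C\to2^B$ be a star-shaped KKM mapping with closed values. Then $S=\bigcap_{y\in C}F(y)$ is cellular in $B$.*

*Proof.* The set $S$ is compact, and it is nonempty by Lemma 1.1. Let $O\supset S$ be open in $B$. We may assume that $O\ne B$. We shall construct a function $g$ which is large on $S$ and small outside $O$, together with an injective map which increases $g$ wherever $g$ is small.

*Step 1. A Euclidean seminorm.* By compactness there are $y_1,\dots,y_k\in C$ with $\bigcap_iF(y_i)\subset O$. Put $Q=\operatorname{co}\{y_1,\dots,y_k\}$.

At each point $(x,x_1,\dots,x_k)$ of the compact set
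$$(B\setminus O)\times F(y_1)\times\dots\times F(y_k)$$
we have $x\ne x_i$ for some $i$, so some continuous linear functional is nonzero at $x-x_i$. Finitely many functionals suffice for all points of this set. Add finitely many more which separate the points of $\operatorname{span}Q$, and let $\pi:E\to\mathbb R^n$ have all these functionals as its coordinates. Write
$$(x\mid x')=\pi x\cdot\pi x',\qquad |x|=(x\mid x)^{1/2}.$$
This continuous seminorm is a norm on $\operatorname{span}Q$. After rescaling $\pi$, we have $|x-x'|\le1$ for all $x,x'\in B$. The function $\max_i|x-x_i|$ has a positive minimum on the above product. Hence there is $\rho\in(0,1]$ such that
$$\forall x\in B\setminus O\quad\exists i:\qquad |x-u|\ge2\rho\quad\forall u\in F(y_i). \tag{2.1}$$
All distances and Lipschitz constants in this proof refer to $|\cdot|$.

*Step 2. Star-shapedness with respect to balls.* For $u\in B$ and $y\in Q$ define
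$$D(u)=\{w\in Q:u\notin F(w)\},\qquad d(u,y)=\inf_{w\in D(u)}|y-w|,$$
with $d(u,y)=1$ if $D(u)=\emptyset$. Then $0\le d\le1$, and $d(u,\cdot)\equiv1$ for $u\in S$. By (S2) the set $D(u)$ is convex, so $d(u,\cdot)$ is convex and 1-Lipschitz. For $0<r\le1$,
$$d(u,y)\ge r\iff u\in F(w)\ \text{ for all }w\in Q\text{ with }|w-y|<r. \tag{2.2}$$
In particular, $d(\cdot,y)$ is upper semicontinuous. We claim the following.

(∗) *If $u\in B$, $y\in Q$, $0\le r\le d(u,y)$ and $t\in[0,1]$, then there is $w\in Q$ with*
$$|w-y|\le r\qquad\text{and}\qquad d((1-t)u+tw,\,y)\ge r.$$

For $r=0$ take $w=y$. For $r>0$ put $W=\{w\in Q:|w-y|<r\}$ and
$$H(v)=\{w\in\overline W:(1-t)u+tw\in F(v)\},\qquad v\in W.$$
These sets are compact. Let $w$ be a convex combination of $v_1,\dots,v_l\in W$. Then $w\in W$, so $u\in F(w)$ by (2.2), and $(1-t)u+tw\in F(w)$ by (S1). By (S2), this point lies in some $F(v_j)$, that is, $w\in H(v_j)$. Lemma 1.1 now gives a point of $\bigcap_{v\in W}H(v)$. By (2.2), this point satisfies (∗).

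*Step 3. A function which is convex in one variable and monotone along segments in the other.* Put $M=16/\rho^3$ and
$$\Psi(x,y)=\max_{u\in B}\big\{d(u,y)-M(|x-u|-\rho)_+\big\},\qquad x\in B,\ y\in Q.$$
The maximum is attained, by upper semicontinuity. We have $0\le\Psi\le1$, the lower bound coming from $u=x$. The function $\Psi$ is $M$-Lipschitz in $x$, and it is convex and 1-Lipschitz in $y$. It has four further properties.

(a) If $x\in S$, then $\Psi(x,y)=1$ for all $y\in Q$.

(b) If $x\in B\setminus O$, then $\Psi(x,y)=0$ for some $y\in Q$.

(c) If $\Psi(x,y)<\rho/2$, then $|x-y|>\rho/2$.

(d) If $\Psi(x,y)<\rho/2$ and $x_t=x+t(y-x)$, then $\Psi(x_t,y)\ge\Psi(x,y)$ for all $t\in[0,1]$.

For (a), take $u=x$.

For (b), take $y=y_i$ with $i$ as in (2.1). If $|x-u|<2\rho$, then $y_i\in D(u)$ and $d(u,y_i)=0$. Otherwise $M(|x-u|-\rho)_+\ge M\rho\ge1$.

For (c), apply (∗) with $u\in S$, $t=1$ and $r=\rho/2$. We obtain $w\in Q$ with $|w-y|\le\rho/2$ and $d(w,y)\ge\rho/2$. If $|x-y|\le\rho/2$, then $|x-w|\le\rho$, and so $\Psi(x,y)\ge\rho/2$.

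We first prove (d) for all sufficiently small $t>0$. Let $u$ attain the maximum defining $\Psi(x,y)$, and put $a=|u-x|$ and $r=d(u,y)$. Since $\Psi\ge0$, we have $a\le\rho+1/M$.

Suppose that $r\le\rho$. By (∗), there is a point $u_t=(1-t)u+tw\in B$ with $d(u_t,y)\ge r$ and $|w-y|\le r$. Then
$$|u_t-x_t|\le(1-t)a+tr\le\max\{a,\rho\}.$$
Using $u_t$ in the definition of $\Psi(x_t,y)$ gives $\Psi(x_t,y)\ge\Psi(x,y)$.

Suppose now that $r>\rho$. We show that
$$(u-x\mid y-x)>0. \tag{2.3}$$
Put $s=\rho^2/4$, and apply (∗) with $\rho/2$ and $s$ in place of $r$ and $t$. We obtain $u'=(1-s)u+sw$ with $|w-y|\le\rho/2$ and $d(u',y)\ge\rho/2$. Since $\Psi(x,y)<\rho/2$, necessarily $|u'-x|>\rho$. Therefore
$$|(1-s)(u-x)+s(y-x)|>\rho(1-s/2). \tag{2.4}$$
On the other hand, $1/M=\rho s/4$, so $(1-s)a\le\rho(1-3s/4)$. If (2.3) failed, the square of the left side of (2.4) would be at most $\rho^2(1-3s/4)^2+s^2$. This contradicts (2.4), because
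$$\rho^2(1-s/2)^2-\rho^2(1-3s/4)^2=\frac{\rho^2s}{4}\Big(2-\frac{5s}4\Big)\ge s^2 .$$
Thus (2.3) holds. It gives $|u-x_t|\le a$ for small $t>0$, and the same point $u$ then shows that $\Psi(x_t,y)\ge\Psi(x,y)$.

To finish the proof of (d), suppose that $\Psi(x_{t_1},y)<\theta<\Psi(x,y)$ for some $t_1$ and $\theta$. Let $t_0$ be the largest $t\in[0,t_1]$ with $\Psi(x_t,y)\ge\theta$. Then $t_0<t_1$ and $\Psi(x_{t_0},y)=\theta<\rho/2$. The local statement, applied at $x_{t_0}$, contradicts the choice of $t_0$.

*Step 4. The function $g$.* Put $\varepsilon=\rho/16$, $L=M+1$ and
$$\Phi(x,y)=\Psi(x,y)+\varepsilon\big(2|y-y_1|^2-|x-y|^2\big),\qquad g(x)=\min_{y\in Q}\Phi(x,y).$$
We have $-\varepsilon\le\Phi-\Psi\le2\varepsilon$. Both $\Phi(\cdot,y)$ and $g$ are $L$-Lipschitz. By (a) and (b),
$$g\ge-\varepsilon\ \text{ on }B,\qquad g\le2\varepsilon\ \text{ on }B\setminus O,\qquad g\ge1-\varepsilon>4\varepsilon\ \text{ on }S. \tag{2.5}$$

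The function $\Phi(x,\cdot)$ is strictly convex on $Q$, so it has a unique minimizer $m(x)$. Since $\Phi$ is a continuous function of $(\pi x,y)$ on the compact set $\pi B\times Q$, the point $m(x)$ is a uniformly continuous function of $\pi x$.

Put $c=\varepsilon\rho^2/8$. Using a finite Lipschitz partition of unity on $\pi B$, choose a Lipschitz map $v:B\to Q$ with $|v(x)-m(x)|\le c/(2L)$ for all $x$. Then choose $\tau\in(0,1)$ so small that $L\tau\le\varepsilon$ and
$$|v(x)-m(z)|\le c/L\qquad\text{whenever }x,z\in B\text{ and }|x-z|\le\tau. \tag{2.6}$$
We claim that
$$g\big(x+t(v(x)-x)\big)\ge g(x)+ct\qquad\text{if }g(x)\le4\varepsilon\text{ and }0\le t\le\tau. \tag{2.7}$$
Indeed, let $z=x+t(v(x)-x)$, $y=m(z)$ and $x_t=x+t(y-x)$. Since $|z-x|\le t$,
$$\Psi(x,y)\le\Phi(x,y)+\varepsilon\le g(z)+Lt+\varepsilon\le g(x)+2Lt+\varepsilon\le7\varepsilon<\rho/2 .$$
Hence (c) and (d) apply, and they give
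$$\Phi(x_t,y)-\Phi(x,y)\ge\varepsilon\big(1-(1-t)^2\big)|x-y|^2\ge\varepsilon t\rho^2/4=2ct .$$
By (2.6), $|z-x_t|=t|v(x)-y|\le ct/L$. Consequently
$$g(z)=\Phi(z,y)\ge\Phi(x_t,y)-ct\ge\Phi(x,y)+ct\ge g(x)+ct,$$
which is (2.7).

*Step 5. The embedding.* Let $\chi(x)=\min\{1,(4-g(x)/\varepsilon)_+\}$. This Lipschitz function equals $1$ where $g\le3\varepsilon$ and vanishes where $g\ge4\varepsilon$. The map $x\mapsto\chi(x)(v(x)-x)$ has a Lipschitz constant $\Lambda$ which does not depend on $\tau$. Decrease $\tau$ so that $\tau\Lambda<1$, and define a continuous map $\phi:B\to B$ by
$$\phi(x)=x+\tau\chi(x)(v(x)-x).$$

Suppose that $\phi(x)=\phi(x')$. Then $|x-x'|\le\tau\Lambda|x-x'|$, so $|x-x'|=0$. It follows that $\chi(x)=\chi(x')$ and $v(x)=v(x')$. Hence $(1-\tau\chi(x))(x-x')=0$ in $E$, and $x=x'$. Thus $\phi$ is injective.

By (2.7), $g(\phi(x))\ge g(x)+c\tau\chi(x)$ for all $x\in B$. So $g$ never decreases along an orbit of $\phi$, and it increases by at least $c\tau$ at each step that starts in $\{g\le3\varepsilon\}$. Choose an integer $N>4\varepsilon/(c\tau)$, and let $h$ be the $N$th iterate of $\phi$. By (2.5),
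$$h(B)\subset\{g>3\varepsilon\}\subset O,$$
and $h$ is the identity on the neighbourhood $\{g>4\varepsilon\}$ of $S$. Since $h$ is a continuous injection, $S$ is cellular in $B$. □

A finite union of star-shaped KKM mappings is again such a mapping. This allows several criteria to be combined without adding them.

**COROLLARY 2.1.** *Let $C\subset E$ be nonempty, compact and convex, and let $\succ_1,\dots,\succ_m$ be irreflexive relations on $C$. Assume that, for each $i$,*

(i) *$\{y:y\succ_ix\}$ is convex for every $x\in C$;*

(ii) *$\{x:y\not\succ_ix\}$ is closed and convex for every $y\in C$.*

*Then the weak Pareto set $\{x\in C:\text{no }y\in C\text{ satisfies }y\succ_ix\text{ for all }i\}$ is cellular in $C$.*

*Proof.* Apply Theorem 2.1 with $B=C$ and $F(y)=\bigcup_i\{x:y\not\succ_ix\}$. □

**REMARK 2.1.** No transitivity is assumed in Corollary 2.1, so it applies to convex nontransitive preferences of the kind studied in [15]. It also shows that the weakly efficient set of finitely many lower semicontinuous quasiconvex functions on $C$ is cellular. For continuous functions in $\mathbb R^n$, the connectedness of this set is due to Warburton [17].

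**REMARK 2.2.** Three devices in the proof of Theorem 2.1 are classical: regularization by a Lipschitz envelope, Danskin's estimate for a minimum with a unique minimizer [8], and deformation through levels without critical points. The new ingredients are (∗) and property (d).

## 3. Vector Variational-Like Inequalities with η-Pseudomonotone Mappings

We first treat vector equilibrium problems, since the proof is the same and the notation is shorter.

**THEOREM 3.1.** *Let $C$ be a nonempty compact convex subset of a Hausdorff locally convex space, and let $f:C\times C\to Y$. Assume that, for all $x,y\in C$,*

(i) *$f(x,x)=0$ and $f(x,\cdot)$ is convex;*

(ii) *$f(y,x)>0$ implies $f(x,y)<0$;*

(iii) *$\{u\in C:f(y,u)>0\}$ is open in $C$;*

(iv) *if $f(x,y)<0$, then $f(z,x)>0$ for some $z\in C$.*

*Then $S=\{x\in C:f(x,y)\not<0\ \forall y\in C\}$ is cellular in every compact convex set $B\supset C$. Moreover,* (iv) *follows from* (i) *if $t\mapsto f(x+t(y-x),y)$ is continuous at $0^+$ for all $x,y\in C$.*

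*Proof.* If $z=\lambda x+(1-\lambda)z'$ with $0<\lambda<1$, then $0\le\lambda f(z,x)+(1-\lambda)f(z,z')$ by (i). For such points, therefore,
$$f(z,z')<0\ \Longrightarrow\ f(z,x)>0. \tag{3.1}$$
Taking $z'=y$ and $z$ close to $x$ proves the last assertion of the theorem.

For $y\in C$ put
$$F_0(y)=\{x\in C:f(x,z)\not<0\ \ \forall z\in[x,y]\},\qquad F(y)=\overline{F_0(y)}.$$
Properties (S1) and (S2) pass to closures, so it suffices to check them for $F_0$.

Clearly $y\in F_0(y)$. Let $x\in F_0(y)$ with $x\neq y$, and let $z$ lie strictly between $x$ and $y$. If $z\notin F_0(y)$, then $f(z,z')<0$ for some $z'\in[z,y]$, and $z'\ne z$. By (3.1) and (ii) we get $f(x,z)<0$, contrary to $x\in F_0(y)$. This proves (S1).

Let $x\in C$ lie in neither $F_0(y_0)$ nor $F_0(y_1)$. Then $f(x,x+t_j(y_j-x))<0$ for some $t_j\in(0,1]$, $j=0,1$. By (i), both inequalities remain true with $t=\min\{t_0,t_1\}$ in place of $t_j$. By (i) again, $f(x,x+t(y-x))<0$ for every $y\in[y_0,y_1]$, so $x\notin F_0(y)$. This proves (S2).

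Evidently $S\subset\bigcap_yF(y)\subset C$. If $x\in C\setminus S$, choose $z$ as in (iv). By (iii), the set $\{u\in C:f(z,u)>0\}$ is a neighbourhood of $x$ in $C$. By (ii), it does not meet $F_0(z)$. Hence $x\notin F(z)$. Thus $S=\bigcap_yF(y)$, and Theorem 2.1 applies. □

We now return to problem (1.1), with $K$ a nonempty closed convex subset of the Banach space $X$.

**THEOREM 3.2.** *Let $T:K\to L(X,Y)$ be η-hemicontinuous and η-pseudomonotone. Assume that*

(i) *$\eta(x,y)+\eta(y,x)=0$ for all $x,y\in K$;*

(ii) *$x\mapsto\langle Tz,\eta(x,y)\rangle$ is convex and completely continuous for all $y,z\in K$.*

*Let $C\subset K$ be nonempty, weakly compact and convex. Then, in the weak topology, $\operatorname{Sol}(C)$ is cellular in every weakly compact convex set $B\supset C$. In particular:*

(a) *$\operatorname{Sol}(C)$ is nonempty, compact, connected and Čech acyclic in the weak topology;*

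(b) *if $X$ is separable, then $\operatorname{Sol}(C)$ is an $R_\delta$-set in the weak topology;*

(c) *if $X=\mathbb R^n$, then $\mathbb R^n\setminus\operatorname{Sol}(C)$ is homeomorphic to $\mathbb R^n\setminus\{0\}$.*

*Proof.* Give $X$ its weak topology and put $f(x,y)=\langle Tx,\eta(y,x)\rangle$. Conditions (i) and (iii) of Theorem 3.1 follow from the present assumptions (i) and (ii). Since $f(y,x)=-\langle Ty,\eta(y,x)\rangle$, condition (ii) of Theorem 3.1 is the contrapositive of (1.2).

Let $f(x,y)<0$ and $z=x+t(y-x)$. Convexity and η-hemicontinuity give, for small $t>0$,
$$-f(z,x)=\langle Tz,\eta(z,x)\rangle\le t\langle Tz,\eta(y,x)\rangle<0 .$$
This is condition (iv), so Theorem 3.1 gives cellularity. Assertions (a)–(c) follow from Lemma 1.3. For (b) we use that weakly compact subsets of a separable Banach space are weakly metrizable. □

For ordinary vector variational inequalities, pseudomonotonicity is exactly the hypothesis needed.

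**THEOREM 3.3.** *Let $\eta(y,x)=y-x$. Let $T:K\to L(X,Y)$ be hemicontinuous, and let $Tz$ be completely continuous for every $z\in K$. Then the following statements are equivalent:*

(a) *$T$ is pseudomonotone;*

(b) *$\operatorname{Sol}(C)$ is cellular in $C$, in the weak topology, for every nonempty weakly compact convex $C\subset K$;*

(c) *$\operatorname{Sol}(C)$ is connected for every closed segment $C\subset K$.*

*Proof.* Theorem 3.2 gives (a) ⟹ (b), and Lemma 1.3 gives (b) ⟹ (c).

Suppose that (a) fails. Then $\langle Tx,y-x\rangle\not<0$ and $\langle Ty,y-x\rangle<0$ for some $x\ne y$. Both $x$ and $y$ belong to $\operatorname{Sol}([x,y])$. By hemicontinuity, $\langle Tz,y-x\rangle<0$ for some $z$ strictly between $x$ and $y$. Then $\langle Tz,y-z\rangle<0$, so $z\notin\operatorname{Sol}([x,y])$. Thus (c) fails. □

We next allow $K$ to be unbounded. Put $K_R=\{x\in K:\|x\|\le R\}$.

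**THEOREM 3.4.** *Let $T$ and $\eta$ satisfy the assumptions of Theorem 3.2. Assume that one of the following conditions holds:*

(i) *$X$ is reflexive, and there are $R>0$ and $y_0\in K$ with $\|y_0\|<R$ such that $\langle Tz,\eta(z,y_0)\rangle>0$ for all $z\in K$ with $\|z\|=R$;*

(ii) *$X$ is finite-dimensional, and $\operatorname{Sol}(K)$ has a nonempty bounded connected component.*

*Then $\operatorname{Sol}(K)=\operatorname{Sol}(K_R)$ for some $R$ with $K_R\neq\emptyset$. Hence $\operatorname{Sol}(K)$ has all the properties stated in Theorem 3.2 for $C=K_R$.*

*Proof.* Let $f(x,y)=\langle Tx,\eta(y,x)\rangle$. Since $f(x,x+t(y-x))\le tf(x,y)$ for $0<t\le1$, we have, for every $R$,
$$\operatorname{Sol}(K_R)\cap\{\|x\|<R\}=\operatorname{Sol}(K)\cap\{\|x\|<R\}. \tag{3.2}$$

Assume (i). Then $f(z,y_0)<0$ when $z\in K$ and $\|z\|=R$, so neither solution set meets this sphere. If $x\in\operatorname{Sol}(K)$, the verification of (S1) in Theorem 3.1 shows that $f(z,y_0)\not<0$ for all $z\in[x,y_0]$. Hence this segment misses the sphere, and $\|x\|<R$. The conclusion follows from (3.2).

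Assume (ii). By (3.2) and Theorem 3.2, $\operatorname{Sol}(K)$ is closed, and hence locally compact. A compact component of a locally compact Hausdorff space lies in a compact open subset. So $\operatorname{Sol}(K)$ has a nonempty compact relatively open subset $S_0$. For every sufficiently large $R$, (3.2) shows that $S_0$ is open and closed in the connected set $\operatorname{Sol}(K_R)$. Thus $\operatorname{Sol}(K_R)=S_0$ for all such $R$, and (3.2) gives $\operatorname{Sol}(K)=S_0$. □

The next examples mark the limits of these results.

**EXAMPLE 3.1.** Let $H$ be a Hilbert space and $X=\mathbb R^2\times H$. Let $U(t)\subset H$, $0\le t\le1$, be nonempty convex sets such that
$$\Gamma=\{(t,t^2,u):0\le t\le1,\ u\in U(t)\}$$
is weakly compact. Take $K=\overline{\operatorname{co}}\,\Gamma$, $P=\mathbb R^2_+$, $\eta(y,x)=y-x$, and the constant mapping given by $\langle Tz,x\rangle=(x_2,\,x_2-2x_1)$.

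By separation in $\mathbb R^2$, a point solves the problem if and only if it minimizes $x_2-2sx_1$ on $K$ for some $s\in[0,1]$. On $\Gamma$ this functional equals $(t-s)^2-s^2$. Its minimizers on $K$ form a face, whose extreme points lie in $\Gamma$ by Milman's theorem. This face is therefore $\{(s,s^2)\}\times U(s)$. Hence $\operatorname{Sol}(K)=\Gamma$.

(1) Take $H=\mathbb R$, $U(0)=[-1,1]$ and $U(t)=\{\sin(1/t)\}$ for $t>0$. The solution set is neither arcwise connected nor locally connected. In particular, it is not contractible.

(2) Take $H=L^2(0,1)$, $U(0)=\{0\}$ and $U(t)=\{t^{-1/2}\mathbf 1_{[0,t]}\}$ for $t>0$. The solution set is an arc in the weak topology, but the origin is isolated in it in the norm topology.

**EXAMPLE 3.2.** Let $K\subset\mathbb R^n$ be compact and convex, let $Z\subset K$ be any closed set, and let $z_0\in Z$. Take $Y=\mathbb R$, $\eta(y,x)=y-x$ and $Tx=\operatorname{dist}(x,Z)(x-z_0)$. Testing with $y=z_0$ shows that $\operatorname{Sol}(K)=Z$. If $\mu$ is a Lipschitz constant of $T$, then $T$ is relaxed η-α pseudomonotone with $\alpha(z)=-\mu\|z\|^2$. Thus, once $\alpha$ may be negative, every nonempty closed subset of $K$ occurs as a solution set.

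**REMARK 3.1.** For $\alpha\ge0$, Theorem 3.4(i) strengthens the conclusion of [18, Theorem 2.2] from existence to cellularity, under a weaker monotonicity assumption. Theorem 3.4(ii) shows that, in finite dimensions, every component of a disconnected solution set is unbounded. For monotone problems this was obtained in [20].

## 4. Vector Variational Inequalities with Strictly Pseudomonotone Mappings

In this section $X=\mathbb R^n$, $Y=\mathbb R^m$ and $\eta(y,x)=y-x$. Let $P^*$ be the dual cone of $P$. Its interior $P^\#$ is convex and dense in $P^*$, and it consists of the vectors which are strictly positive on $P\setminus\{0\}$.

A point $x\in K$ is a *Pareto solution* if $\langle Tx,y-x\rangle\notin-P\setminus\{0\}$ for all $y\in K$. It is a *proper solution* if there is $\xi\in P^\#$ with $\xi\cdot\langle Tx,y-x\rangle\ge0$ for all $y\in K$. Proper solutions are Pareto solutions, and Pareto solutions belong to $\operatorname{Sol}(K)$.

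**DEFINITION 4.1.** The mapping $T$ is *strictly pseudomonotone* if, for all distinct $x,y\in K$,
$$\langle Tx,y-x\rangle\not<0\ \Longrightarrow\ \langle Ty,y-x\rangle\notin-P .$$

For $P=\mathbb R^m_+$, this holds if every component of $T$ is strictly pseudomonotone in the scalar sense. Example 1.1 is of this kind, so the scalarized problems may still have disconnected solution sets. We overcome this by letting the weights depend on the point.

**THEOREM 4.1.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $T:K\to L(\mathbb R^n,\mathbb R^m)$ be continuous and strictly pseudomonotone. Then*

(a) *the proper solutions and the Pareto solutions both form connected dense subsets of $\operatorname{Sol}(K)$;*

(b) *$\operatorname{Sol}(K)$ is cellular in $K$, locally connected and arcwise connected.*

*Proof.* Write $S=\operatorname{Sol}(K)$. By Theorem 3.2, $S$ is cellular, and hence compact and connected.

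Call a continuous map $\xi:K\to P^\#$ a *weight*. Say that $\xi$ is *adapted to a point $s\in K$ on a set $Z\subset K$* if
$$\xi(y)\cdot\langle Ty,y-s\rangle>0,\qquad\forall y\in Z .$$
Such a weight exists whenever $s\in S$ and $Z\subset K\setminus\{s\}$ is compact. Indeed, for $y\in Z$ we have $\langle Ty,y-s\rangle\notin-P$, so some element of $P^\#$ is positive on this vector. The inequality persists near $y$, and a partition of unity gives $\xi$.

Let $\xi_0,\xi_1$ be weights and $\xi_t=(1-t)\xi_0+t\xi_1$. Let $\Pi_K$ be the metric projection onto $K$. The fixed points of
$$G(t,x)=\Pi_K\big(x-(Tx)^*\xi_t(x)\big)$$
are the points satisfying $\xi_t(x)\cdot\langle Tx,y-x\rangle\ge0$ for all $y\in K$. They are proper solutions, and they lie outside every set on which $\xi_t$ is adapted to some point.

Now let $s_0,s_1\in S$ and $\gamma>0$. For $j=0,1$, choose $\xi_j$ adapted to $s_j$ on $\{y\in K:\|y-s_j\|\ge\gamma\}$. Project onto $K$ the set given by Lemma 1.2. We obtain a compact connected set $A_\gamma$ of proper solutions with
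$$\operatorname{dist}(s_0,A_\gamma)<\gamma,\qquad\operatorname{dist}(s_1,A_\gamma)<\gamma. \tag{4.1}$$

(a) By (4.1), the proper solutions are dense in $S$. Suppose that they were covered by two disjoint open sets containing proper solutions $s_0$ and $s_1$, respectively. For small $\gamma$ the connected set $A_\gamma$ would meet both, which is impossible. So the set of proper solutions is connected. The set of Pareto solutions lies between this set and its closure, and is therefore connected too.

(b) Fix $s_0\in S$ and $\delta>0$. Put
$$Z=\{y\in K:\|y-s_0\|\ge\delta\},\qquad Z'=\{y\in K:\|y-s_0\|\ge\delta/2\}.$$
Let $\xi$ be adapted to $s_0$ on $Z'$. By compactness, there is $\delta'>0$ such that $\xi$ is adapted on $Z'$ to every $s_1\in S$ with $\|s_1-s_0\|<\delta'$. Fix such an $s_1$, and fix a continuous $\beta:K\to[0,1]$ which equals $1$ on $Z$ and $0$ outside $Z'$.

In the construction of $A_\gamma$, replace $\xi_j$ by $\beta\xi+(1-\beta)\xi_j$. This weight is still adapted to $s_j$ on $\{y\in K:\|y-s_j\|\ge\gamma\}$. Moreover, all the weights $\xi_t$ now equal $\xi$ on $Z$. Hence $A_\gamma$ satisfies (4.1) and misses $Z$.

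Let $\gamma\to0$ along a sequence for which $A_\gamma$ converges in the Hausdorff metric. The limit is a compact connected subset of $S\cap\{\|y-s_0\|\le\delta\}$ containing $s_0$ and $s_1$. Thus $S$ is connected im kleinen at each of its points, and so it is locally connected. Finally, a compact, connected, locally connected metric space is arcwise connected [13, §§49–50]. □

**REMARK 4.1.** For strongly monotone criteria, connectedness and density results of this type were proved in [14], using the unique solvability of the scalarized problems. Example 3.1(1) shows that strictness cannot be dropped from Theorem 4.1(b). We do not know whether $\operatorname{Sol}(K)$ is always contractible under the assumptions of Theorem 4.1.
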